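# The Limits of the Robust Jung Theorem: Sharp Thresholds and Projective Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Filmus, Moran and Nesterova analyze reconstruction from noisy linear queries through a robust version of Jung's theorem. Its core is a rigidity statement: two regular unit simplices in $\mathbb R^d$ whose union has diameter $1+\beta$ are $O(d^3\beta)$-close, provided $\beta$ lies below an unspecified threshold. We determine how far these results can be improved.

The optimal constant in the robust Jung theorem is $\Theta(d^2)$. For two regular simplices the optimal bound is $\Theta(\sqrt d\,\beta)$, and rigidity is lost in two abrupt steps. A single vertex can escape at $\beta\sim 1/d$. Almost all vertices remain paired until $\beta\sim\frac12 d^{-3/4}$, where the possible root-mean-square distance jumps from $O(d^{-1/4})$ to $1-o(1)$.

The second threshold comes from finite geometry. We prove an exact lower bound on the diameter of two regular simplices with no nearby vertices. Equality is possible if and only if $d=q^2+q$ and a projective plane of order $q$ exists.

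## 1 Introduction

This paper is about one geometric question:

> *How small can the diameter of a set be if it contains two very different regular unit simplices?*

The question comes from the linear reconstruction game of Filmus, Moran and Nesterova [FMN26]. A point $x^*\in\mathbb R^d$ is hidden, and every round has two moves:

1. The reconstructor names a unit vector $v$.
2. The adversary reveals $\langle v,x^*\rangle$ up to an additive error $\delta$, which we normalize to $1/2$.

The points consistent with all the answers form the *feasible region*. The adversary can always keep inside it a *unit simplex*, by which we mean the vertex set of a regular $d$-simplex of edge length $1$. This forces an error of $\mathrm{Jung}_d=\sqrt{d/(2d+2)}$, the circumradius of that simplex.

The algorithm of [FMN26] approaches this error doubly exponentially fast. It first uses oblivious queries to bring the diameter of the feasible region down to $1+\beta$. For small enough $\beta$ there is then room for essentially one unit simplex, and the algorithm queries its edge directions.

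This uniqueness is their main technical result, the Robust Jung Theorem. Write $\mathrm{rad}$ for the radius of the smallest enclosing ball. A *witness* of a set $S$ is a subset of $d+1$ points with radius at least $\mathrm{Jung}_d$. The theorem says that if $\operatorname{diam}S\le1+\beta$ and $\beta\le\beta_d$, then all witnesses lie within Hausdorff distance $C_d\beta$ of one unit simplex. The main step treats two unit simplices and gives the bound $(d+1)d^2\beta$ [FMN26, Appendix B]. The threshold $\beta_d$ comes from compactness and is not estimated.

> **Main Question.** What are the best constants in these two statements, up to which value of $\beta$ do they hold, and which configurations break them?

## 2 Main results

Let $\mathrm{dist}_H$ denote Hausdorff distance. The best possible bound in the Robust Jung Theorem is
$$\omega_d(\beta)=\sup_S\ \inf_\Delta\ \sup_W\ \mathrm{dist}_H(W,\Delta).$$
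Here $S\subset\mathbb R^d$ is compact with $\operatorname{diam}S\le1+\beta$ and $\mathrm{rad}\,S\ge\mathrm{Jung}_d$, while $\Delta$ is a unit simplex and $W$ is a witness of $S$.

> **Main Theorem 1 (Optimal Robust Jung Theorem).** For all $d\ge2$ and $0<\beta\le1$,
> $$\omega_d(\beta)=\Theta\big(\min\{1,d^2\beta\}\big),$$
> with absolute constants.

Regular simplices are far more rigid than general witnesses. For unit simplices $\Delta=\{x_i\}$ and $\Delta'=\{y_i\}$, put
$$D(\Delta,\Delta')=\operatorname{diam}(\Delta\cup\Delta')-1,\qquad \mathrm{dist}_2(\Delta,\Delta')=\min_{\pi}\Big(\frac1{d+1}\sum_i\|x_i-y_{\pi(i)}\|^2\Big)^{1/2},$$
where $\pi$ ranges over permutations. Thus $\mathrm{dist}_H$ measures the worst vertex and $\mathrm{dist}_2$ a typical one.

> **Main Theorem 2 (Threshold for one vertex).** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following hold for all large $d$.
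> 1. If $D(\Delta,\Delta')\le\beta\le(1-\varepsilon)/d$, then $\mathrm{dist}_H(\Delta,\Delta')\le C_\varepsilon\sqrt d\,\beta$.
> 2. Some pair has $D(\Delta,\Delta')\le(1+\varepsilon)/d$ and $\mathrm{dist}_H(\Delta,\Delta')\ge1-\varepsilon$.

Our central result is that the same linear bound holds for typical vertices up to a much larger threshold, and then fails completely.

> **Main Theorem 3 (Threshold for most vertices).** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following hold for all large $d$.
> 1. If $D(\Delta,\Delta')\le\beta\le\frac{1-\varepsilon}2d^{-3/4}$, then $\mathrm{dist}_2(\Delta,\Delta')\le C_\varepsilon\sqrt d\,\beta$.
> 2. Some pair has $D(\Delta,\Delta')\le\frac{1+\varepsilon}2d^{-3/4}$ and $\mathrm{dist}_2(\Delta,\Delta')\ge1-\varepsilon$.

The order $\sqrt d\,\beta$ is optimal throughout both ranges (Proposition 8). If every vertex is required to escape, there is an exact inequality.

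> **Main Theorem 4 (Projective planes are extremal).** Let $d\ge3$, and let $q>1$ be the real number with $q^2+q=d$. If every vertex of $\Delta$ is at distance at least $2/3$ from every vertex of $\Delta'$, then
> $$\operatorname{diam}(\Delta\cup\Delta')^2\ \ge\ 1+\frac1{\sqrt q\,(q+\sqrt q+1)}.$$
> Some such pair attains equality if and only if $q$ is an integer and a projective plane of order $q$ exists. In every extremal pair, the two vertex sets are the points and lines of such a plane, and the diameter is attained exactly on the non-incident pairs.

For example, equality is possible in $\mathbb R^{156}$ exactly when there is a projective plane of order $12$.

**The triangle inequality.** It is left open in [FMN26] whether $D$ satisfies the triangle inequality. It fails by a factor of order $d$.

**Corollary 5.** *As $d\to\infty$, the least $K_d$ such that $D(\Delta,\Delta'')\le K_d\big(D(\Delta,\Delta')+D(\Delta',\Delta'')\big)$ for all unit simplices is $\Theta(d)$.*

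**Oblivious queries.** The thresholds also determine the cost of the first phase of the algorithm. Clustering the witnesses takes $(\Theta(d))^d$ oblivious queries. Even locating most vertices of the adversary's simplex takes $((1+o(1))d^{3/8})^d$ of them. These bounds concern that phase, and we make no claim about the adaptive minimax error.

**Comparison with prior work.** To our knowledge, the bounds of [FMN26] are the only earlier ones for these questions. Other stability theorems near the simplex, such as [BG17] and [BGG26], compare one nearly extremal object with an extremal one. In Main Theorems 2–4 both objects are exactly extremal, and the issue is their relative position.

The passage from a symmetric design to a pair of simplices is known. See the linked simplices of Kodalen [Kod19] and the orthogonal matrices built from projective planes in [BNŻ12]. Our contribution is that planes are optimal among all pairs, with no assumption of a common center, few distances or integrality.

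The proofs borrow the four-cycle count of [KST54, Rei58], the variance view of Jung's theorem [LM20], and the positivity of entrywise powers of a Gram matrix, as in [Sid74]. The last step of Main Theorem 3 concerns vectors whose inner products have a small positive upper bound, the setting of Balla [Bal23].

**Organization.** Section 3 explains the ideas and Section 4 sets up the main tool. Section 5 contains the proofs. Section 6 treats oblivious queries, and Section 7 lists two questions.

## 3 Technical Overview

**The slack matrix.** Suppose $\operatorname{diam}(\Delta\cup\Delta')^2\le1+\gamma$, and let $n=d+1$. We study the nonnegative matrix $A_{ij}=1+\gamma-\|y_i-x_j\|^2$. An entry near $1$ marks two nearby vertices. For this overview, assume that the simplices are concentric and $n\gamma\gg1$. Then the rows of $A$ have sum about $n\gamma$, norm about $1$, and pairwise inner products about $n\gamma^2$.

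**Why the exponent is $3/4$.** Imagine that every row and column has $k$ nonzero entries, all equal to $1/\sqrt k$. The row sums give $k\approx n^2\gamma^2$. Two rows sharing a column have inner product at least $1/k$, so $1/k\lesssim n\gamma^2$. Hence $\gamma\gtrsim n^{-3/4}$. At equality any two rows share exactly one column, as the lines of a projective plane do.

**Below the threshold.** Outside a few rows and columns, we show that every entry is near $0$ or near $1$. A weighted count of four-cycles then pairs all but $O(n^2\gamma^2)$ vertices. The displacement vectors of paired vertices have inner products at most $\gamma$. Comparing the first and third powers of these inner products bounds the total displacement.

**The role of the center.** Shifting one center can give a few rows a large sum, which lets a single vertex escape much earlier. The shift also uses up slack in the other rows. Balancing these two effects gives the threshold $1/d$.

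## 4 Model and Definitions

Throughout, $n=d+1$. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $\|A\|$ for the operator norm. A unit simplex centered at the origin satisfies
$$\sum_jx_j=0,\qquad\sum_jx_jx_j^{\mathsf T}=\tfrac12I,\qquad\|x_j\|^2=\mathrm{Jung}_d^2=\tfrac12\big(1-\tfrac1n\big).$$

Most of our examples use the following observation.

**Lemma 6 (Simplices from matrices).** *If $Q$ is an orthogonal $n\times n$ matrix with $Q\mathbf 1=\mathbf 1$, there are unit simplices in $\mathbb R^d$ with $\|y_i-x_j\|^2=1-Q_{ij}$.*

*Proof.* Take the rows of $I/\sqrt2$ and of $Q/\sqrt2$. All of them lie in the hyperplane with coordinate sum $1/\sqrt2$. ∎

Now let $\Delta=\{x_j\}$ and $\Delta'=\{y_i\}$ be unit simplices with centers $o$ and $o'$. Let $\gamma>0$ satisfy $\operatorname{diam}(\Delta\cup\Delta')^2\le1+\gamma$. The *slack matrix* is
$$A_{ij}=1+\gamma-\|y_i-x_j\|^2\ \ge0.$$
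Put
$$\kappa=n\gamma,\qquad\ell=\kappa-n\|o-o'\|^2,$$
$$\lambda_i=\gamma+\mathrm{Jung}_d^2-\|y_i-o\|^2,\qquad\mu_j=\gamma+\mathrm{Jung}_d^2-\|x_j-o'\|^2.$$
Exchanging the simplices transposes $A$ and exchanges $\lambda$ with $\mu$. Every statement about rows therefore has a counterpart for columns.

**Lemma 7 (Slack identities).**

- **(a)** $A\mathbf 1=\mathbf 1+n\lambda$ and $AA^{\mathsf T}=I+2\gamma J+n\lambda\lambda^{\mathsf T}$.
- **(b)** $\lambda_i\ge0$, $\ \sum_i\lambda_i=\ell$, and $n\sum_i(\lambda_i-\ell/n)^2=2(\kappa-\ell)$. In particular $0\le\ell\le\kappa$.
- **(c)** $A\mu=2\gamma\mathbf 1+(\ell-1)\lambda$.

*Proof.* Take $o=0$. Then $A_{ij}=\lambda_i+\frac1n+2\langle y_i,x_j\rangle$, which gives the row sums and
$$(AA^{\mathsf T})_{ik}=n\big(\lambda_i+\tfrac1n\big)\big(\lambda_k+\tfrac1n\big)+2\langle y_i,y_k\rangle.$$
Since
$$2\langle y_i,y_k\rangle=\|y_i\|^2+\|y_k\|^2-1+I_{ik}=2\gamma-\tfrac1n-\lambda_i-\lambda_k+I_{ik},$$
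part (a) follows.

The sum of a nonnegative row is at least its Euclidean norm, which is at least $1$ by (a). Hence $\lambda_i\ge0$. The rest of (b) follows from $\lambda_i=\ell/n-2\langle y_i-o',o'\rangle$.

For (c), compute $AA^{\mathsf T}\mathbf 1$ from (a), and again as $A(\mathbf 1+n\mu)$. ∎

Set $\rho_i=(2\gamma+n\lambda_i^2)^{1/2}$ and $\tau_j=(2\gamma+n\mu_j^2)^{1/2}$. Lemma 7 and Cauchy–Schwarz give
$$\sum_jA_{ij}^2=1+\rho_i^2,\qquad\sum_jA_{ij}A_{kj}\le\rho_i\rho_k\quad(i\ne k),\tag{1}$$
and the same holds for columns with $\tau$. Moreover,
$$M:=\sum_i\rho_i^2=\sum_j\tau_j^2=4\kappa+\ell^2-2\ell.\tag{2}$$
Finally, $1+\rho_i^2\ge(1+\gamma)^2-\gamma^2$ and $1+\gamma-A_{ii}=\|y_i-x_i\|^2$. Therefore
$$(1+A_{ii})\,\|y_i-x_i\|^2\le\gamma^2+\sum_{k\ne i}A_{ik}^2.\tag{3}$$

## 5 Proofs

### 5.1 Proof of Main Theorem 1

For points $w_1,\dots,w_n$ let $G_{ij}=1-\|w_i-w_j\|^2$. If $\sum_ib_i=1$ and $y=\sum_ib_iw_i$, expanding squares shows that for every $z$,
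$$\sum_ib_i\|w_i-z\|^2=\|y-z\|^2+\tfrac12(1-b^{\mathsf T}Gb).\tag{4}$$

**Upper bound.** Put $\theta=n^2\beta$. Any unit simplex with a vertex in $S$ shows that $\omega_d(\beta)\le3$, so we may assume that $\theta$ is below a small absolute constant. Shrink $S$ by the factor $1+\beta$; undoing this at the end costs $O(\beta)$. Now $\operatorname{diam}S\le1$, and each witness has squared radius at least $\mathrm{Jung}_d^2-\beta$.

Consider any list of $n$ points of $S$ with at least this squared radius. Write its matrix as $G=I+E$, where $E$ is entrywise nonnegative. The center of its smallest ball is a convex combination, with weights $p$, of the points on the boundary. By (4),
$$\|p-\mathbf 1/n\|^2+p^{\mathsf T}Ep=p^{\mathsf T}Gp-1/n\le2\beta.$$
Hence
$$p_i\ge\frac1{2n}\ \text{ for all }i,\qquad\sum_{i,j}E_{ij}\le8\theta.\tag{5}$$
In particular, all the points lie on the boundary, and their mutual distances are $1-O(\theta)$.

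By Carathéodory's theorem, we can choose such a list $W=\{w_i\}$ whose smallest ball $B(o,r)$ is also that of $S$. Jung's theorem gives $r\le\mathrm{Jung}_d$. When $\sum_ia_i=0$,
$$\Big\|\sum_ia_iw_i\Big\|^2=\tfrac12a^{\mathsf T}Ga=\tfrac12(1+O(\theta))\|a\|^2.$$
So the affine map from a unit simplex onto $W$ has singular values $1+O(\theta)$. Replacing its linear part by its orthogonal polar factor gives a unit simplex within $O(\theta)$ of $W$.

Let $W'=\{y_k\}$ be any witness, with weights $p'$. By (4), $\sum_kp'_k\|y_k-o\|^2\ge r^2-\beta$. Together with (5), this shows that each $y\in W'$ satisfies
$$0\le\sigma:=r^2-\|y-o\|^2\le2n\beta.$$
Write $y=\sum_ib_iw_i$ with $\sum_ib_i=1$. Applying (4) with $z=o$, and then with $z=w_j$, gives
$$b^{\mathsf T}Gb=1-2\sigma,\qquad b_j+(Eb)_j+\sigma=1-\|y-w_j\|^2\ge0.$$

The first relation gives $\|b\|^2=1+O(\theta)$. The second then shows that the negative coordinates of $b$ have total size $O(\theta)$. So the positive coordinates have sum $1+O(\theta)$ and sum of squares $1+O(\theta)$. One of them, say $b_i$, must be $1+O(\theta)$. Thus $\|y-w_i\|\le\sum_{j\ne i}|b_j|=O(\theta)$.

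Different points of $W'$ are far apart, so they receive different indices $i$. Hence $\mathrm{dist}_H(W,W')=O(\theta)$.

**Lower bound.** Let $W=\{z_0,\dots,z_d\}$ be regular with edge length $L=1+\beta$. Put $m=\binom n2$ and $t=\min\{1/2,\,m\beta/3\}$.

The points at distance $L$ from all of $z_2,\dots,z_d$ form a circle. On its shorter arc from $z_0$ to $z_1$, choose $z_0'$ with $\|z_0'-z_1\|=L(1-t)$. Let $W'=\{z_0',z_1,\dots,z_d\}$. Then $S=W\cup W'$ has diameter $L$. By (4) with uniform weights,
$$\mathrm{rad}(W')^2\ge\frac{L^2(m-2t)}{n^2}\ge\frac m{n^2}=\mathrm{Jung}_d^2.$$
So $W$ and $W'$ are both witnesses, and $z_0$ is at distance at least $t$ from $W'$. It follows that $\omega_d(\beta)\ge t/2$. ∎

### 5.2 Proof of Main Theorem 2

In the proofs of Item 1 here and in Section 5.3, we may assume $\beta>0$, and we use the slack matrix with $\gamma=2\beta+\beta^2$. Implicit constants depend only on $\varepsilon$. All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in $\beta$ and in the simplices.

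**Proof of Item 1.** For large $d$ we have $\kappa\le2-\varepsilon$. Hence $b:=\ell-1\le1-\varepsilon$, and $M\le8$ by (2). Call an entry *big* if it is at least $1-\varepsilon/2$. Call a row or column *tame* if it contains a big entry, and *wild* otherwise.

*Step 1: Tame rows.* Let $A_{ij}$ be big. Lemma 7(c) and its transpose give
$$A_{ij}\mu_j\le2\gamma+b\lambda_i,\qquad A_{ij}\lambda_i\le2\gamma+b\mu_j.$$
Adding these yields $\lambda_i+\mu_j\le8\gamma/\varepsilon$, so $\rho_i^2$ and $\tau_j^2$ are $O(\gamma)$. By (1) for columns,
$$A_{ik}\le2\tau_j\tau_k\qquad(k\ne j).\tag{6}$$
Thus the other entries of row $i$ have sum of squares $O(\gamma)$, and $A_{ij}\ge1-o(1)$. The same holds for column $j$.

The big entries therefore form a partial matching. Relabel the vertices so that they lie on the diagonal, and let $\mathcal I$ be the set of wild indices.

If $\mathcal I$ is empty, then (6) shows that all off-diagonal entries are $O(\gamma)$, and (3) gives
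$$\|y_i-x_i\|^2=O(n\gamma^2)\quad\text{for every }i.\tag{7}$$
This proves Item 1. We now assume $\mathcal I\ne\emptyset$ and derive a contradiction.

*Step 2: Wild rows are few.* If row $i$ is wild, then $\sum_{k\ne i}A_{kj}^2\ge1-A_{ij}^2\ge\varepsilon/2$ for every $j$. By (1),
$$\frac\varepsilon2\le\sum_{k\ne i}\sum_jA_{ij}^2A_{kj}^2\le\sum_{k\ne i}\rho_i^2\rho_k^2\le8\rho_i^2.$$
The same holds for columns. Hence $|\mathcal I|=O(1)$, and $\lambda_i,\mu_i=\Theta(n^{-1/2})$ for $i\in\mathcal I$.

*Step 3: A wild row forces $\kappa\ge2-o(1)$.* By symmetry, we may assume that the smallest of the numbers $\lambda_k,\mu_k$ with $k\in\mathcal I$ is $\lambda_i$. Put $u=\sqrt n\,\lambda_i=\Theta(1)$. Lemma 7(c) gives
$$\sum_{j\in\mathcal I}A_{ij}\le b+2\gamma/\lambda_i=b+o(1).$$
In particular, $b\ge-o(1)$ and $\sum_{j\in\mathcal I}A_{ij}^2\le b^2+o(1)$.

Choose $k\notin\mathcal I$ uniformly at random, and put $f=A_{ik}/\lambda_i$ and $g=n\lambda_k$. The sum and norm of row $i$ give
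$$\mathbb Ef=1+o(1),\qquad V:=\operatorname{Var}f=\frac{1-\sum_{j\in\mathcal I}A_{ij}^2}{u^2}+o(1).$$
So $V=\Theta(1)$ and $u^2\ge(1-b^2)/V-o(1)$. Lemma 7(b) gives
$$\mathbb Eg=1+b+o(1),\qquad u^2+\operatorname{Var}g\le2(\kappa-1-b)+o(1).$$

By Lemma 7(a), $A_{ik}A_{kk}\le2\gamma+n\lambda_i\lambda_k$. Thus $g\ge(1-o(1))f-o(1)$ pointwise. Since $f\ge0$, we get $\operatorname{Cov}(f,g)\ge V-b-o(1)$. Using $\operatorname{Var}g\ge\operatorname{Cov}(f,g)^2/V$, we conclude that
$$2\kappa\ \ge\ 2+2b+\frac{1-b^2+\max\{V-b,0\}^2}{V}-o(1).$$

If $V\ge b$, the main term equals $2+V+1/V$. If $V<b$, it is at least $2+b+1/b$. In both cases it is at least $4$, contradicting $\kappa\le2-\varepsilon$.

**Proof of Item 2.** Let $\Delta=\{x_0,\dots,x_d\}$, let $m=2\lfloor d/2\rfloor$, and put $s=1/\sqrt{2m}$. The height of $x_0$ over the opposite facet is $h=\sqrt{(d+1)/(2d)}$.

Use as two coordinate directions the unit normal of that facet and the unit vector $\sqrt{2/m}\,\sum_{i=1}^m(-1)^ix_i$, which is parallel to the facet. For a suitable origin, these two coordinates of the vertices are
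$$x_0:\ (h-s,\,0),\qquad x_i:\ (-s,\,t_i)\ \text{ with }|t_i|\le s\quad(i\ge1).$$

Let $U$ act on these coordinates as the quarter turn $(a,t)\mapsto(-t,a)$ and fix all other coordinates. Then
$$\|Ux-x'\|^2=\|x-x'\|^2+2\langle x-Ux,x'\rangle.$$
For $i,j\ge1$,
$$\begin{aligned}
\langle x_i-Ux_i,x_j\rangle&=s(s-t_i)+t_j(s+t_i)\le2s^2,\\
\langle x_i-Ux_i,x_0\rangle&=-(h-s)(s-t_i)\le0,\\
\langle x_0-Ux_0,x_j\rangle&=-(h-s)(s+t_j)\in[-2s,0].
\end{aligned}$$
Also $\|Ux_0-x_0\|^2=2(h-s)^2\le2(h^2-s^2)\le1$.

Hence $\operatorname{diam}(\Delta\cup U\Delta)^2\le1+4s^2$, so $D(\Delta,U\Delta)\le1/(d-1)$. The same formulas show that $Ux_0$ is at distance $1-O(d^{-1/2})$ from every vertex of $\Delta$. ∎

*Proof of Corollary 5.* In the last example, $D(\Delta,U\Delta)=D(U\Delta,U^2\Delta)\le1/(d-1)$, while $\|U^2x_0-x_0\|=2(h-s)\to\sqrt2$. So $K_d=\Omega(d)$.

Conversely, let $\sigma=D(\Delta,\Delta')+D(\Delta',\Delta'')$. If $\sigma\le1/(2d)$, Item 1 gives $D(\Delta,\Delta'')\le\mathrm{dist}_H(\Delta,\Delta'')=O(\sqrt d\,\sigma)$. Otherwise $D(\Delta,\Delta'')\le1+\sigma\le(2d+1)\sigma$. ∎

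### 5.3 Proof of Main Theorem 3

**Proof of Item 1.** We must label the vertices so that $\sum_i\|y_i-x_i\|^2=O(\kappa^2)$. If $\kappa\le1$, this follows from (7). So assume $\kappa\ge1$, and put $K=\kappa+2\le3\kappa$ and $\eta=\varepsilon/100$. For large $d$,
$$K^4\le(1-\varepsilon)n,\qquad K^3/n=o(1),\qquad1+M\le K^2.$$

The *mass* of a set of entries is the sum of their squares. For a set $X$ of indices, $\rho_X$ and $\tau_X$ are the restrictions to $X$, and $A_X$ consists of the columns in $X$. The matrix $A_X^{\mathsf T}A_X-I$ is positive semidefinite with trace $\|\tau_X\|^2$. Therefore
$$\|A_X\|^2\le1+\|\tau_X\|^2\le K^2.\tag{8}$$
Also $\rho_i\le K/\sqrt n+\sqrt n\,|\lambda_i-\ell/n|$, so Lemma 7(b) gives
$$\|\rho_X\|,\ \|\tau_X\|\ \le\ K\sqrt{|X|/n}+\sqrt{2K}.\tag{9}$$

*Step 1: Most entries are near $0$ or near $1$.* Call row $i$ *heavy* if $\rho_i^2>\eta/K$, and *light* otherwise. Treat columns in the same way, using $\tau$. By (9), the set $X$ of heavy rows satisfies
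$$\eta|X|/K\le2K^2|X|/n+4K.$$
Hence $|X|=O(K^2)$, and likewise for columns. By (1) and (2), the heavy rows and columns have total mass $O(K^2)$.

The singular value decomposition gives
$$AA^{\mathsf T}A-A=(AA^{\mathsf T}-I)^{1/2}\,A\,(A^{\mathsf T}A-I)^{1/2}.$$
Row $i$ of the first factor has norm $\rho_i$, and column $j$ of the last has norm $\tau_j$. So the $(i,j)$ entry is at most $K\rho_i\tau_j$.

On the other hand, in $(AA^{\mathsf T}A)_{ij}=\sum_{k,l}A_{il}A_{kl}A_{kj}$, the terms with $k=i$ or $l=j$ contribute at least $A_{ij}(2-A_{ij}^2)$. Thus a light row $i$ and a light column $j$ satisfy
$$A_{ij}(1-A_{ij}^2)\le\eta.$$
Such an entry is either at most $2\eta$ or at least $1-\eta$.

Light rows and columns have mass at most $1+\eta$, so the entries of the second kind form a partial matching. Relabel so that they are the entries $A_{ii}$ with $i\in\mathcal G$. Let $\mathcal B$ be the complement of $\mathcal G$, and let $m=|\mathcal B|$.

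For $i\in\mathcal G$ and $j\ne i$, (1) gives $A_{ij}\le\tau_i\tau_j/(1-\eta)$. By (8) and $\|\tau\|\le K$, every set $X$ satisfies
$$\sum_{i\in\mathcal G}\ \sum_{j\in X\setminus\{i\}}A_{ij}^2\ \le\ \frac{\tau^{\mathsf T}A_X\tau_X}{1-\eta}\ \le\ \frac{K\,(1+\|\tau_X\|^2)}{1-\eta}.\tag{10}$$

*Step 2: Few vertices are unpaired.* By (9) and (10), the block $\mathcal G\times\mathcal B$ has mass at most $o(1)\,m+O(K^2)$.

Let $\mathcal R$ and $\mathcal C$ be the light rows and light columns with indices in $\mathcal B$. For $j\in\mathcal C$, put $p_j=\sum_{i\in\mathcal R}A_{ij}^2$. The columns in $\mathcal B$ have mass at least $m$. Removing the block $\mathcal G\times\mathcal B$ and the heavy rows and columns leaves
$$\sum_{j\in\mathcal C}p_j\ge(1-o(1))\,m-O(K^2).$$

All entries in $\mathcal R\times\mathcal C$ are at most $2\eta$. Therefore (1) gives
$$\sum_{j\in\mathcal C}(p_j^2-4\eta^2p_j)\ \le\sum_{\substack{i,k\in\mathcal R\\ i\ne k}}\ \sum_jA_{ij}^2A_{kj}^2\ \le\ \|\rho_{\mathcal B}\|^4.$$
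Since $p_j^2\ge2p_j-1$, the left side is at least $(1-\eta)m-O(K^2)$. By (9), the right side is at most
$$(1+\eta)K^4m^2/n^2+O(K^2)\le(1+\eta)(1-\varepsilon)m+O(K^2).$$
It follows that $m=O(K^2)$. In particular, the block $\mathcal G\times\mathcal B$ has mass $O(K^2)$.

*Step 3: Paired vertices move little.* In this step all indices lie in $\mathcal G$, and sums over $i\ne k$ run over ordered pairs. Put
$$\Gamma_{ik}=2\langle y_i-x_i,\,y_k-x_k\rangle,\qquad t_i=\Gamma_{ii},\qquad t=\sum_it_i.$$
Then $t_i\le2(\eta+\gamma)\le4\eta$. Expanding squares gives
$$\Gamma_{ik}=2\gamma-A_{ik}-A_{ki}\le2\gamma\qquad(i\ne k).\tag{11}$$

Sum (3) over $\mathcal G$ and apply (10) to the set of all columns. This gives $(1-\eta)t\le1+K^3/(1-\eta)$. Since $\gamma\le K/n$, for large $d$ we obtain
$$\gamma t\le1.\tag{12}$$

Let $\nu_{ik}=\max\{-\Gamma_{ik},0\}$. Summing (3) again, and now using Step 2 and (11), we get
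$$\begin{aligned}
4(1-\eta)t&\le4\sum_{i\ne k}A_{ik}^2+O(K^2)\\
&\le2\sum_{i\ne k}(2\gamma+\nu_{ik})^2+O(K^2)\\
&\le2(1+\eta)\sum_{i\ne k}\nu_{ik}^2+O(K^2).
\end{aligned}\tag{13}$$

To bound the last sum, use the weights $w_i=\sqrt\gamma+t_i$, which satisfy $w_i^2\le\eta$. The matrix $\Gamma$ is positive semidefinite. Testing it on $(w_i)$, and using (11) and (12), gives
$$\sum_{i\ne k}\nu_{ik}w_iw_k\le\sum_it_iw_i^2+2\gamma(n\sqrt\gamma+t)^2\le(2+3\eta)t+O(K^2).$$
By the Schur product theorem, the entrywise cube of $\Gamma$ is also positive semidefinite. Testing it on $(1/w_i)$ gives
$$\sum_{i\ne k}\frac{\nu_{ik}^3}{w_iw_k}\le\sum_i\frac{t_i^3}{w_i^2}+8\gamma^3\cdot\frac{n^2}\gamma\le t+8K^2.$$

Adding these and applying the AM–GM inequality to each pair yields
$$2\sum_{i\ne k}\nu_{ik}^2\le3(1+\eta)t+O(K^2).$$
So (13) becomes $4(1-\eta)t\le3(1+\eta)^2t+O(K^2)$, and hence $t=O(K^2)$. Summing over all $n$ vertices,
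$$\sum_i\|y_i-x_i\|^2\le t/2+(1+\gamma)m=O(\kappa^2).$$

**Proof of Item 2.** Let $N$ be the incidence matrix of a projective plane of order $q$. It has size $n_q=q^2+q+1$, its rows sum to $q+1$, and $NN^{\mathsf T}=qI+J$. Define
$$\gamma_q=\frac1{\sqrt q\,(q+\sqrt q+1)},\qquad\kappa_q=n_q\gamma_q.$$
Since $n_q=(q+\sqrt q+1)(q-\sqrt q+1)$, we have
$$1+\kappa_q=\frac{q+1}{\sqrt q},\qquad\kappa_q^2+2\kappa_q=\frac{n_q}q.\tag{14}$$
The matrix $Q=N/\sqrt q-\gamma_qJ$ therefore satisfies $Q\mathbf 1=\mathbf 1$ and
$$QQ^{\mathsf T}=I+\Big(\frac1q-\frac{\kappa_q^2+2\kappa_q}{n_q}\Big)J=I.$$
Lemma 6 gives two unit simplices in dimension $q^2+q$ with
$$\|y_i-x_j\|^2=\begin{cases}1+\gamma_q,&N_{ij}=0,\\[2pt] q/(q+\sqrt q+1),&N_{ij}=1.\end{cases}\tag{15}$$

For general $d$, take the largest prime $q$ with $n_q\le n$. The prime number theorem gives $q\sim\sqrt d$. Apply Lemma 6 to $Q\oplus I_{n-n_q}$. Then
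$$D(\Delta,\Delta')\le\gamma_q/2=\big(\tfrac12+o(1)\big)d^{-3/4}.$$
All but $o(n)$ vertices of $\Delta'$ are at distance at least $1-o(1)$ from every vertex of $\Delta$. Hence $\mathrm{dist}_2(\Delta,\Delta')\ge1-o(1)$. ∎

**Proposition 8 (The factor $\sqrt d$ is needed).** *For all large $d$ and all $0<\beta\le d^{-3/4}$, some pair has $D(\Delta,\Delta')\le\beta$ while $\mathrm{dist}_H$ and $\mathrm{dist}_2$ are both at least $\sqrt d\,\beta$.*

*Proof.* Let $p\le n$ be the largest prime congruent to $3$ modulo $4$. Then $p\sim n$, by the prime number theorem for progressions. Let $\chi$ be the quadratic character modulo $p$. Paley's matrix $P_{ij}=\chi(i-j)/\sqrt p$ is skew-symmetric, with $P\mathbf 1=0$ and $PP^{\mathsf T}=I-J/p$ [Pal33].

Choose an acute angle $\phi$ with $\sin\phi=2\sqrt p\,\beta$, and put
$$Q=J/p+\cos\phi\,(I-J/p)+\sin\phi\,P.$$
This matrix is orthogonal, fixes $\mathbf 1$, and has all entries at least $-2\beta$. Its off-diagonal entries are $o(1)$, and
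$$1-Q_{ii}=(1-\cos\phi)(1-1/p)\ge2(p-1)\beta^2.$$
Apply Lemma 6 to $Q\oplus I_{n-p}$. Then $p$ vertices of $\Delta'$ have squared distance at least $2(p-1)\beta^2$ from all of $\Delta$. ∎

### 5.4 Proof of Main Theorem 4

If a plane of order $q\ge2$ exists, then (15) attains equality. It satisfies the hypothesis because $q/(q+\sqrt q+1)>4/9$.

Conversely, suppose that all cross distances are at least $2/3$ and that $\operatorname{diam}(\Delta\cup\Delta')^2\le1+\gamma_q$. We show that the distances are those in (15) for some projective plane, which proves all the remaining claims.

Form the slack matrix with $\gamma=\gamma_q\le1/3$. The identities (14) hold for real $q$, and they give $\kappa\ge1$. By hypothesis,
$$A_{ij}^2\le\big(\tfrac59+\gamma\big)^2<\tfrac12+\gamma\le\tfrac12(1+\tau_j^2).$$
Thus $A_{ij}^2<\sum_{k\ne i}A_{kj}^2$ for every entry.

*Step 1: An inequality for each column.* We claim that
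$$\sum_kA_{kj}^2\le\sum_k\rho_kA_{kj},\tag{16}$$
with equality only if $A_{kj}\in\{0,\rho_k\}$ for all $k$.

This is clear if $A_{kj}\le\rho_k$ for all $k$. Otherwise $A_{ij}=a\rho_i$ for some $i$ and some $a>1$. Then (1) gives $\rho_k\ge aA_{kj}$ for all $k\ne i$, and so
$$\sum_k(\rho_k-A_{kj})A_{kj}\ge(a-1)\Big(\sum_{k\ne i}A_{kj}^2-\frac{A_{ij}^2}a\Big)>0.$$

*Step 2: The centers coincide.* Sum (16) over $j$ and apply the AM–GM inequality:
$$n+M\le\sum_i\rho_i(1+n\lambda_i)\le\frac{q+1}2M+\frac1{2(q+1)}\sum_i(1+n\lambda_i)^2.\tag{17}$$
By Lemma 7(b), the last sum equals $n(1+2\kappa+\ell^2)$. Using (2), we obtain $F(\ell)\ge0$, where
$$F(\ell)=(q-1)(4\kappa+\ell^2-2\ell)+\frac n{q+1}(1+2\kappa+\ell^2)-2n.$$
The identities (14) give $F(\kappa)=0$. Hence
$$F(\ell)=(\ell-\kappa)\Big[(q-1)(\ell+\kappa-2)+\frac n{q+1}(\ell+\kappa)\Big].$$
The bracket is positive, because $\ell+\kappa\ge1$ and $n/(q+1)>q$. Since $\ell\le\kappa$, we must have $\ell=\kappa$. Equality then holds in (17), and so in (16) for every column.

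*Step 3: The plane.* Lemma 7(b) now gives $\lambda_i=\mu_j=\gamma$ for all $i,j$, and (14) gives $\rho_i^2=1/q$. By Step 1, $N=\sqrt q\,A$ is a zero-one matrix. By Lemma 7(a),
$$NN^{\mathsf T}=N^{\mathsf T}N=qI+J.$$
So every row and column has $q+1$ ones, and $q$ is an integer greater than $1$. Any two rows share exactly one $1$, as do any two columns. Thus $N$ is the incidence matrix of a projective plane of order $q$, and the distances are those in (15). ∎

## 6 Oblivious queries

We return to the game with $\delta=1/2$. Let $T_{\rm wit}(d)$ be the fewest directions, fixed in advance, which guarantee that any two witnesses in the feasible region are within Hausdorff distance $1/10$. Define $T_H(d)$ in the same way for unit simplices in the feasible region. Define $T_2(d)$ for unit simplices and the distance $\mathrm{dist}_2$.

**Theorem 9 (Cost of the oblivious phase).** *As $d\to\infty$,*
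$$T_{\rm wit}(d)^{1/d}=\Theta(d),\qquad T_H(d)^{1/d}\sim\sqrt{d/2},\qquad T_2(d)^{1/d}\sim d^{3/8}.$$

*Proof.* Let $\gamma=d^{-\Theta(1)}$, and let $\alpha$ be the acute angle with $\tan^2\alpha=\gamma$.

**Upper bound.** For $\alpha\le\pi/4$, the sphere $S^{d-1}$ can be covered by $d^{O(1)}(\sin\alpha)^{-(d-1)}$ caps of angular radius $\alpha$ [BW03]. Query their centers. Any two feasible points then satisfy $\|x-y\|\cos\alpha\le1$, so the feasible region has squared diameter at most $1+\gamma$. This takes $((1+o(1))\gamma^{-1/2})^d$ queries.

**Lower bound.** Let $S$ have at most $2n$ points and squared diameter at most $1+\gamma$. Rotate it uniformly at random. Two antipodal caps of radius $\alpha$ have normalized measure at most $(\sin\alpha)^{d-1}$. So a given pair of points differs by more than $1$ in a given direction with probability at most $\gamma^{(d-1)/2}$.

If $2n^2T\gamma^{(d-1)/2}<1$, some rotation of $S$ has width at most $1$ in all $T$ queried directions. By answering with the midpoint of each projection, as in [FMN26], the adversary keeps that copy of $S$ feasible.

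Now apply the upper bounds and examples of Main Theorems 1, 2 and 3, with $\varepsilon\to0$. The respective critical values of $\gamma$ are $\Theta(d^{-2})$, $(2+o(1))/d$ and $(1+o(1))d^{-3/4}$. ∎

## 7 Open directions

A projective plane supplies two simplices, one from its points and one from its lines. We do not know whether a set of diameter $1+O(d^{-3/4})$ can contain three unit simplices at pairwise distance $\mathrm{dist}_2\ge1-o(1)$.

In a general dimension, our example for Main Theorem 3 leaves $o(d)$ vertices in place. It would be interesting to know whether the bound of Main Theorem 4, which separates every vertex, is asymptotically attained in all dimensions.
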